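\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\BFS}{\ensuremath{\mathcal{BFS}}}
\newcommand{\isdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\WellFounded}{\mathsf{WellFounded}}
\newcommand{\nCP}{\#\mathit{CP}}

\begin{document}

\title{A Short Constructive Convergence Proof for\\
  Dolev \emph{et al.}'s BFS Spanning Tree Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for a BFS Spanning Tree Algorithm}
\institute{}
\maketitle

\begin{abstract}
  We give a short constructive proof that the BFS spanning tree
  algorithm of Dolev, Israeli and Moran converges in the atomic-state
  model, on every finite connected rooted network, with unbounded
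  variables and an unfair daemon. Altisen and Bozga proved this theorem
  by classifying steps and edges and by combining several well-founded
  orders. We use one explicit natural number, which decreases at every
  step. Its main term adds up, on an exponential scale, the gaps between
  the values that the nodes hold and the values that they would write.
  The decrease of this term follows from the triangle inequality. The
  proof is self-contained and also bounds the number of steps in terms
  of the network and the initial values. It has not been
  machine-checked.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A correctness proof for a distributed algorithm has to cover every
network and every schedule. If the algorithm is
self-stabilizing~\cite{Dijkstra}, that is, if it recovers by itself from
transient faults, the proof has to cover every initial configuration as
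well. Proof assistants can check such arguments, but each auxiliary
notion and each case distinction adds to the work. Moreover, the default
logic of Coq is constructive, so refuting the existence of an infinite
execution does not by itself establish termination. The most convenient
certificate is a natural number that decreases at every step.

This paper gives such a certificate for the BFS spanning tree algorithm
of Dolev, Israeli and Moran~\cite{DIM}. The difficulty is that distance
estimates both rise and fall, and can move away from their final values.
In addition, an unfair daemon may ignore a node, even a root with a
wrong value, for as long as some other node can move.

\paragraph{Related Work.}
The original proof~\cite{DIM} assumes a fair scheduler. In the
atomic-state model, the book~\cite{Book} treats the weakly fair daemon,
and also treats the unfair daemon, by contradiction, for a variant with
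bounded variables. The weakly fair case was certified in~\cite{ACD23}
with the Coq library PADEC~\cite{ACD17}.

Two earlier proofs allow both unbounded variables and an unfair daemon.
Devismes and Johnen~\cite{DJ} study a close variant, in which the root
holds the constant $0$ and a distance update also sets the parent. They
show that the values in an execution are bounded. Then, by induction on
$k$, they pass to a suffix in which no node takes the value $k$ anew,
and to a further suffix in which no node leaves it. This choice of
suffixes is not constructive, and it supplies no potential function.

The closest work is that of Altisen and Bozga~\cite{AB}, whose main
theorem we reprove. Their proof is constructive and is certified in
PADEC. It separates three kinds of steps and recombines them with a
criterion for unions of well-founded relations. For the steps that
change distances, it encloses the execution between two extremal
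configurations, divides edges and steps into smooth and non-smooth ones,
and ranks the edges. The resulting potential is a sequence of edge sets
followed by an integer, ordered lexicographically.

Our argument uses two ideas from other fields. The first is the
exponential change of variable that turns a minimum-time problem into a
discounted one, known in optimal control as the Kruzhkov
transform~\cite{BCD}. The second is to measure the progress of
coordinate updates by the $\ell_1$ norm of the residual. This has been
used for PageRank~\cite{HHM}, for relaxation methods on linear
systems~\cite{FS} and for temporal-difference learning~\cite{TD}.
Asynchronous routing has also been analyzed with ultrametric
contractions~\cite{Gurney} and with max-norm Lyapunov
functions~\cite{MBD}, under schedules that keep updating every node.

\paragraph{Contributions.}
We prove the theorem of~\cite{AB} constructively, for the same algorithm
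and under the same assumptions.
\begin{itemize}
\item We observe that, on a steep enough exponential scale, the distance
  rule is a contraction for the $\ell_1$ norm. Hence its residual drops
  whichever nodes apply the rule. This one estimate
  (Lemma~\ref{lem:residual}) replaces the analysis of edges
  in~\cite{AB} and the induction on values and suffixes in~\cite{DJ}.
  Root moves and simultaneous moves need no separate argument.
\item We obtain a closed-form potential with values in $\mathbb{N}$ that
  decreases at every step. Convergence follows by ordinary induction,
  together with an explicit bound on the length of executions.
\end{itemize}
Two easy ingredients come from the earlier proofs and are proved again
here. Connectivity keeps the values bounded~\cite{DJ,AB}, and parent
corrections are handled by counting the nodes that need one~\cite{AB}.
No cited result is used in the proof. Unlike~\cite{AB}, this paper does
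not come with a Coq development.

\paragraph{Organization.}
Section~\ref{sec:algorithm} describes the algorithm, and
Section~\ref{sec:framework} states what convergence means
constructively. Section~\ref{sec:overview} derives the theorem from the
existence of a potential function, which is built in
Section~\ref{sec:potential}. Section~\ref{sec:conclusion} concludes.

\section{Dolev \emph{et al.}'s BFS Spanning Tree Algorithm}
\label{sec:algorithm}

The network is a finite connected undirected graph with $n$ nodes, one
of which is the root $r$. We write $N(p)$ for the list of neighbors of a
node $p$, and $\dist(p)$ for the graph distance from $p$ to $r$. Each
node $p$ owns a distance estimate $p.d \in \mathbb{N}$ and a pointer
$p.par$ to its parent. Initial values are arbitrary, and $r.par$ plays
no role. Algorithm~\ref{alg:bfs} gives the actions, in the version
studied in~\cite{AB}.

\begin{algorithm}[ht]
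  \caption{Algorithm \BFS{} at node $p$.}
  \label{alg:bfs}
  \textbf{If $p = r$:}

  \smallskip
  \begin{tabular}{@{\quad}l@{\quad}l}
    $Root$: & \textbf{if} $p.d \neq 0$ \textbf{then} $p.d := 0$
  \end{tabular}

  \smallskip
  \textbf{If $p \neq r$,} with
  $Dist_p \isdef \min\{q.d + 1 \mid q \in N(p)\}$\textbf{:}

  \smallskip
  \begin{tabular}{@{\quad}l@{\quad}l}
    $CD$: & \textbf{if} $p.d \neq Dist_p$ \textbf{then} $p.d := Dist_p$\\
    $CP$: & \textbf{if} $p.d = Dist_p$ and $p.par.d + 1 \neq p.d$\\
          & \textbf{then} $p.par :=$ the first $q \in N(p)$ with
            $q.d + 1 = p.d$
  \end{tabular}
\end{algorithm}

By connectivity, $N(p)$ is non-empty for $p \neq r$, so $Dist_p$ is
defined. The neighbor chosen by $CP$ exists because the guard requires
$p.d = Dist_p$.

We work in the \emph{atomic-state model}. A \emph{configuration} gives a
value to every variable. A node is \emph{enabled} if one of its guards
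holds; at most one of them can hold. In a \emph{step}, a non-empty set
of enabled nodes is activated. These nodes all read the current
configuration and then perform their assignments simultaneously. The
\emph{unfair daemon} puts no restriction on the activated set. An
\emph{execution} is a maximal sequence of consecutive steps, and a
configuration with no enabled node is \emph{terminal}.

\section{The Constructive Framework}
\label{sec:framework}

Steps do not modify the network, so we fix it from now on. Let $\Step$
be the step relation on configurations, also written
$\gamma \to \gamma'$. \emph{Accessibility} is the inductive predicate
with a single rule: $\Acc(\gamma)$ holds if $\Acc(\gamma')$ holds for
every $\gamma'$ with $\gamma \to \gamma'$. As in~\cite{AB}, convergence
under the unfair daemon is the statement
\[
  \WellFounded~\Step \;\isdef\; \forall \gamma.~\Acc(\gamma).
\]
It implies that every execution ends in a terminal configuration. That
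terminal configurations describe BFS spanning trees is a separate fact,
which does not depend on the daemon; see~\cite{ACD23}.

\subsection*{The \BFS{} Algorithm in Terms of Targets}

Given a configuration $\gamma$, let $d_p$ be the value of $p.d$ in
$\gamma$. The \emph{target} of $p$ is
\[
  t_r \isdef 0, \qquad
  t_p \isdef \min_{q \in N(p)} (d_q + 1) \quad \text{for } p \neq r.
\]
We write $d'_p$ and $t'_p$ for the same quantities in a configuration
$\gamma'$. Actions $Root$ and $CD$ are now the same rule: a node whose
value differs from its target copies its target. Action $CP$ changes no
$d$-value. Therefore every step $\gamma \to \gamma'$ satisfies
\begin{equation}\label{eq:step}
  d'_p = d_p \quad\text{or}\quad d'_p = t_p,
  \qquad \text{for every node } p.
\end{equation}

\section{Overview of the Proof}
\label{sec:overview}

Let $D \isdef \max_p \dist(p)$. The theorem rests on the following
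proposition, which is proved in Section~\ref{sec:potential}.

\begin{proposition}\label{prop:potential}
  Let $\gamma_0$ be a configuration and let $M$ be its largest
  $d$-value. One can construct
  \begin{enumerate}[label=(\alph*)]
  \item a set $B$ of configurations that contains $\gamma_0$ and is
    closed under steps, and
  \item a function $\pi : B \to \mathbb{N}$ with values below
    $n(2n)^{M+D+1}$, such that
  \item $\pi(\gamma') < \pi(\gamma)$ for every step
    $\gamma \to \gamma'$ with $\gamma \in B$.
  \end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
  For Algorithm \BFS{} on any finite connected rooted network,
  $\WellFounded~\Step$ holds. Moreover, an execution whose initial
  $d$-values are at most $M$ has fewer than $n(2n)^{M+D+1}$ steps.
\end{theorem}
\begin{proof}
  Given $\gamma_0$, take $B$ and $\pi$ from
  Proposition~\ref{prop:potential}. We show by induction on $m$ that
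  every $\gamma \in B$ with $\pi(\gamma) < m$ is accessible. For $m = 0$
  there is no such $\gamma$. If $\gamma \in B$ and $\pi(\gamma) < m+1$,
  then every successor $\gamma'$ lies in $B$ by (a) and has
  $\pi(\gamma') < m$ by (c). So every successor is accessible, and hence
  $\gamma$ is too. Taking $m = \pi(\gamma_0)+1$ gives $\Acc(\gamma_0)$.
  By (a) and (c), an execution from $\gamma_0$ has at most
  $\pi(\gamma_0)$ steps, and (b) gives the bound. \qed
\end{proof}

\section{A Decreasing Potential Function for All Steps}
\label{sec:potential}

Fix $\gamma_0$ and its largest $d$-value $M$. We first bound the values
that can occur. We then measure how far the nodes are from their
targets, and finally add a term for the parent pointers.

\subsection{Bounds on Values and Targets}

Let $B$ be the set of configurations in which $d_p \le M + \dist(p)$ for
every node $p$. It contains $\gamma_0$.

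\begin{lemma}\label{lem:bounds}
  If $\gamma \in B$, then $t_p \le M + \dist(p)$ for every node $p$, and
  every successor of $\gamma$ lies in $B$.
\end{lemma}
\begin{proof}
  We have $t_r = 0$. A node $p \neq r$ has a neighbor $q$ with
  $\dist(q) + 1 = \dist(p)$, so $t_p \le d_q + 1 \le M + \dist(p)$. The
  second claim now follows from~\eqref{eq:step}. \qed
\end{proof}

Thus, in $B$, all values and targets are strictly below
$H \isdef M + D + 1$.

\subsection{Weights and the Residual}

Define the \emph{weight} of an integer $k \in \{0,\dots,H\}$ and the
\emph{residual} of a configuration $\gamma \in B$ by
\[
  w(k) \isdef (2n)^{H-k},
  \qquad
  R(\gamma) \isdef \sum_p \bigl| w(d_p) - w(t_p) \bigr|.
\]
All sums range over the $n$ nodes. The weights are positive integers,
they strictly decrease with $k$, and $w(k) = 2n\,w(k+1)$ for $k < H$.

A node that copies its target closes its own gap in $R$, but it may
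shift the targets of other nodes. These nodes add $1$ to the value that
they read, which divides its weight by $2n$. There are at most $n$
targets to shift, so at most half of the gain is lost. The next lemma
makes this precise.

\begin{lemma}\label{lem:residual}
  If $\gamma \in B$ and the step $\gamma \to \gamma'$ changes some
  $d$-value, then $R(\gamma') \le R(\gamma) - n$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:bounds}, $\gamma' \in B$ and all the weights below
  are defined. Let
  \[
    \delta \isdef \sum_p \bigl| w(d'_p + 1) - w(d_p + 1) \bigr|.
  \]
  Some $d$-value changes, so the integer $\delta$ is at least $1$.

  In both cases of~\eqref{eq:step} we have
  \[
    |w(d'_p) - w(t_p)| = |w(d_p) - w(t_p)| - |w(d'_p) - w(d_p)|.
  \]
  Summing over $p$ and using $w(k) = 2n\,w(k+1)$ gives
  \begin{equation}\label{eq:gain}
    \sum_p |w(d'_p) - w(t_p)| = R(\gamma) - 2n\delta.
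  \end{equation}

  For $p \neq r$ we have $w(t_p) = \max_{q \in N(p)} w(d_q + 1)$,
  because $w$ is decreasing. The step changes each argument of this
  maximum by at most $\delta$, so it changes the maximum by at most
  $\delta$. The target of the root is constant. Hence
  \begin{equation}\label{eq:loss}
    \sum_p |w(t_p) - w(t'_p)| \le n\delta.
  \end{equation}

  By the triangle inequality, $R(\gamma')$ is at most the sum of the
  left-hand sides of~\eqref{eq:gain} and~\eqref{eq:loss}. So
  $R(\gamma') \le R(\gamma) - n\delta \le R(\gamma) - n$. \qed
\end{proof}

As an illustration, take the path $r - a - b$ with initial values
$2, 0, 0$, so that $w(k) = 6^{5-k}$. Table~\ref{tab:example} shows seven
steps, in the first three of which the daemon ignores the root. Node $b$
passes its final value $2$, and it moves further away even after the
root has been corrected. The residual decreases throughout.

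\begin{table}[ht]
  \centering
  \caption{Values and residual along seven steps on the path
    $r - a - b$.}
  \label{tab:example}
  \setlength{\tabcolsep}{6pt}
  \begin{tabular}{c|rrrrrrrr}
    & $\gamma_0$ & $\gamma_1$ & $\gamma_2$ & $\gamma_3$
    & $\gamma_4$ & $\gamma_5$ & $\gamma_6$ & $\gamma_7$ \\ \hline
    $d_r$ & 2 & 2 & 2 & 2 & 0 & 0 & 0 & 0 \\
    $d_a$ & 0 & 1 & 2 & 2 & 3 & 3 & 1 & 1 \\
    $d_b$ & 0 & 1 & 1 & 3 & 3 & 4 & 4 & 2 \\ \hline
    $R$ & 20520 & 9720 & 8820 & 7740 & 1290 & 1260 & 210 & 0
  \end{tabular}
\end{table}

\subsection{Potential Function and Proof of
  Proposition~\ref{prop:potential}}

Following~\cite{AB}, let $\nCP(\gamma)$ be the number of nodes at which
the guard of $CP$ holds in $\gamma$. The root has no such action, so
$0 \le \nCP(\gamma) < n$. For $\gamma \in B$, define
\[
  \pi(\gamma) \isdef R(\gamma) + \nCP(\gamma).
\]

\begin{proof}[of Proposition~\ref{prop:potential}]
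  (a) We have $\gamma_0 \in B$, and Lemma~\ref{lem:bounds} gives
  closure.

  (b) Each of the $n$ terms of $R(\gamma)$ is at most $(2n)^H - 1$, and
  $\nCP(\gamma) < n$. So $\pi(\gamma) < n(2n)^H$.

  (c) Let $\gamma \in B$ and $\gamma \to \gamma'$. If some $d$-value
  changes, Lemma~\ref{lem:residual} gives
  \[
    \pi(\gamma') < R(\gamma') + n \le R(\gamma) \le \pi(\gamma).
  \]
  Otherwise $R(\gamma') = R(\gamma)$, and every activated node executes
  $CP$. The guard of $CP$ at a node $p$ depends only on $p.par$ and on
  the $d$-values. It therefore keeps its truth value at the nodes that
  are not activated. At an activated node it goes from true to false,
  since the new parent $q$ satisfies $d_q + 1 = d_p$. At least one node
  is activated, so $\nCP(\gamma') < \nCP(\gamma)$, and again
  $\pi(\gamma') < \pi(\gamma)$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The argument is
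constructive: $\dist$, $w$, $R$ and $\pi$ are computable, and each case
distinction is decided by inspecting the finitely many nodes in a single
step.

\section{Conclusion}
\label{sec:conclusion}

The convergence of Algorithm \BFS{} under the unfair daemon follows from
the invariant $d_p \le M + \dist(p)$ and the potential
\[
  \sum_p \bigl| (2n)^{H-d_p} - (2n)^{H-t_p} \bigr| \;+\; \nCP .
\]
The proof needs only finite sums, maxima, the triangle inequality and
induction on $\mathbb{N}$. We expect this to allow a shorter
certification in PADEC, which remains to be carried out. We do not claim
that the step bound of Theorem~\ref{thm:main} is tight.

\end{document}
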